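# No Lookahead Needed: Exact Optimality of Signal Anchoring for Needle-in-Haystack Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gold Panning searches a long context by repeatedly placing the most promising documents in the most reliable positions, a rule called *signal anchoring*. We ask whether planning ahead can improve on this rule at all. Suppose positions differ in how often they return a noisy verdict. Under one inequality on the two best positions, we prove that anchoring is exactly optimal for every number of documents and every query budget. It maximizes Top-1 accuracy, and for a uniformly placed needle it also minimizes the Shannon entropy and every conditional Rényi entropy of the needle's location. For Gaussian detectors in continuous time, it maximizes accuracy for every position profile, which extends a recent theorem from one detector to arbitrarily many unequal ones. For binary citations, its loss tends to zero as the detectors weaken, uniformly in the budget, and a four-document example shows that the loss can be positive.

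## 1 Introduction

A language model reads some parts of a long prompt more reliably than others. Byerly and Khashabi (2025) use this to search for a relevant document. They model the $N$ positions as noisy detectors, keep a belief for each document, and sort documents onto positions by belief before each query. Their rule, GP-Belief, picks one of $N!$ arrangements without regard to the remaining budget.

Their analysis bounds the number of rounds under the assumption that the relevant document receives good positions on average. It does not compare the rule with the best adaptive policy. Such a policy might spend good positions on a close contest lower in the ranking, or change course near the deadline. We therefore ask: **how much accuracy does sorting by belief give up against optimal planning?**

Existing guarantees for related problems are of two kinds. **Exact results** concern one detector, where observing the current leader is optimal over a fixed horizon (Castañón, 1995; Doerks et al., 2026). **Asymptotic results** allow several identical detectors, but hold only as the error probability tends to zero (Cohen and Zhao, 2015). Position bias gives many unequal detectors at once, so the whole ranking matters.

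We show that in two models of position bias, sorting gives up nothing. The reason is that an extra observation is always worth at least as much on a higher-ranked document, even after accounting for all future decisions.

**Contributions.**
(1) **Exact optimality:** When position controls how often a document is judged, anchoring is optimal at every horizon under condition (1) below (Theorem 3.1).
(2) **Objectives:** The same rule is optimal for identification, entropy reduction, testing whether a needle exists, and early stopping with a time-dependent reward.
(3) **Arbitrary profiles:** Anchoring is exactly optimal for Gaussian detectors (Theorem 3.4) and asymptotically optimal for weak binary ones (Theorem 3.5).
(4) **Limits:** Exact optimality can fail for strong binary detectors (Proposition 4.1).

## 2 The Search Framework

### 2.1 Documents, Positions, and Scores

There are $N\ge2$ documents with hidden relevance $Z\in\{0,1\}^N$. In each of $T$ rounds, a *policy* assigns documents bijectively to positions, using past outputs and private randomness. Each position then reports on its document. Given $Z$ and the assignment, these reports are independent of each other and of the past.

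The *score* $y_{t,i}$ of document $i$ is $y_{0,i}$ plus the log-likelihood ratios of all its reports so far. We use two kinds of prior.

- An *exchangeable prior* is any permutation-invariant law for $Z$, and has $y_0=0$. Examples are independent, identically distributed labels and a uniformly random relevant set of fixed size.
- A *single-needle prior* makes document $i$ the only relevant one with probability $p_i>0$, and has $y_{0,i}=\log p_i$.

The *accuracy* of a policy is the probability that the one document it finally returns is relevant.

The *drift* $\mu_j$ of position $j$ is the expected score increment of a relevant document placed there. We number positions so that $\mu_1\ge\dots\ge\mu_N$. A vector $r$ is *sorted for* $y$ if $y_i>y_k$ implies $r_i\ge r_k$.

**Definition 2.1 (Anchoring).** A policy is *anchoring* if the drifts it assigns are always sorted for the current scores, and it returns a document of highest score. Ties may be broken in any way.

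### 2.2 Detector Models

**Attention detectors.** Position $j$ gives a verdict with probability $s_j$ and is otherwise silent, where $s_1\ge\dots\ge s_N$. A verdict says "relevant" or "irrelevant" and is correct with probability $b\in(1/2,1)$. Put $a=1-b$ and $\theta=b/a$. Each verdict changes a score by $\pm\log\theta$, and $\mu_j$ is proportional to $s_j$. We assume

$$(1-s_1)(1-s_2)\ \ge\ ab\,s_1s_2. \tag{1}$$

This holds for every $b$ if $s_1\le2/3$ or $s_1+s_2\le1$. For $b=0.99$, it holds whenever $s_1\le0.9$.

**Gaussian detectors.** Time is continuous. A document receiving drift $r_i(t)$ has score dynamics

$$dy_i=(2Z_i-1)\,r_i\,dt+\sqrt{2r_i}\,dW_i,$$

where the $W_i$ are independent Brownian motions. Policies are nonanticipating controls in the weak sense. We allow time-sharing, so $r(t)$ may be any convex combination of permutations of $\mu$. An anchoring policy uses a sorted permutation at almost every time.

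**Binary detectors.** This is the model of Byerly and Khashabi. Position $j$ cites a relevant document with probability $\mathrm{TPR}_j$ and an irrelevant one with probability $\mathrm{FPR}_j$. We call a profile *$\eta$-weak* if every report has log-likelihood ratio in $[-\eta,\eta]$.

## 3 Theoretical Properties

Proofs for this section are in Appendix A.

### 3.1 Exact Optimality

For a single needle with final posterior $\pi$, Arimoto's (1977) conditional Rényi entropy is $H_\alpha=\frac{\alpha}{1-\alpha}\log\mathbb E\|\pi\|_\alpha$. We write $H_1$ for the conditional Shannon entropy.

**Theorem 3.1 (Exact Optimality).** Consider attention detectors satisfying (1), with any $N$ and $T$. Among all policies, every anchoring policy:

- **(a)** maximizes accuracy under every exchangeable prior;
- **(b)** maximizes accuracy under every single-needle prior.

Under the uniform single-needle prior, every anchoring policy also:

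- **(c)** minimizes $H_\alpha$ for every $\alpha\in(0,\infty)$;
- **(d)** yields the most powerful test, at every level, of the null hypothesis that no document is relevant;
- **(e)** maximizes $\mathbb E[w_\tau\mathbf 1\{\text{correct}\}]$ over policies and stopping times $\tau\le T$ when paired with a suitable stopping time, for any rewards $w_0,\dots,w_T\ge0$.

**Interpretation.** Under an exchangeable prior, anchoring needs only the order of the positions and each document's net verdict count. Knowing $s$, $b$, $T$, or the number of relevant documents cannot improve Top-1 accuracy. This gives an exact counterpart to Byerly and Khashabi's empirical finding that the order of positions matters more than their calibrated values.

That paper also contrasts anchoring with uncertainty reduction. By part (c), the two goals have the same optimal policy in this model once uncertainty is measured by the posterior of the needle's location.

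### 3.2 Why Lookahead Does Not Help

Let $x\in\mathbb Z^N$ record the net verdict counts. If no document is relevant, one verdict on document $i$ acts on a payoff $f$ by

$$Q_if(x)=a f(x+e_i)+b f(x-e_i).$$

A round in which document $i$ receives attention $r_i$ acts by $P_r$, and an optimally chosen round acts by $\mathcal B$:

$$P_r=\prod_i\big((1-r_i)I+r_iQ_i\big),\qquad \mathcal Bf(x)=\max_rP_rf(x).$$

The maximum is over permutations $r$ of $s$.

**Definition 3.2 (Ordered Payoffs).** A function $f:\mathbb Z^N\to\mathbb R$ is *ordered* if it is symmetric and $Q_if(x)\ge Q_kf(x)$ whenever $x_i>x_k$.

**Proposition 3.3 (Planning Preserves Order).** Let $f$ be ordered.

1. Every permutation $r$ of $s$ that is sorted for $x$ attains $\mathcal Bf(x)$.
2. If (1) holds, then $\mathcal Bf$ is ordered.

**Interpretation.** Two effects could make a verdict on a lower document more valuable. First, it may break a tie and improve the next assignment. The proof absorbs this gain by a telescoping identity, for ties of any size. Second, the lower document may overtake the higher one within a round. Condition (1) says that two documents one count apart are at least as likely to stay put as to exchange counts, which offsets this effect.

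### 3.3 Gaussian and Binary Detectors

**Theorem 3.4 (Gaussian Detectors).** For every $N$, profile, horizon, and single-needle prior, every anchoring policy maximizes accuracy.

If $\mu_N>0$, anchoring policies exist, because nondegenerate diffusions with coefficients constant on finitely many polyhedra have weak solutions (Bass and Pardoux, 1987).

**Theorem 3.5 (Weak Binary Detectors).** There is a constant $C_N$, depending only on $N$, with the following property. For every $\eta$-weak profile, horizon, and single-needle prior, every anchoring policy has accuracy within $C_N\eta^{1/8}$ of the optimum.

**Interpretation.** Neither theorem restricts the shape of the profile. The profile $(\mu_1,0,\dots,0)$ in Theorem 3.4 gives the follow-the-leader theorem of Doerks et al. (2026). Theorem 3.5 is uniform in $T$, so it covers the entire rise from prior accuracy to near certainty. It ranks positions by drift. This agrees with ranking by the magnitude of Youden's index when $\mathrm{TPR}_j+\mathrm{FPR}_j=1$, but the two orders can differ otherwise.

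## 4 A Counterexample with Strong Binary Detectors

**Proposition 4.1 (Lookahead Can Help).** Let $N=4$ and $T=3$, with one uniformly placed needle. Let three positions have $(\mathrm{TPR},\mathrm{FPR})=(2/3,1/3)$ and let the fourth be uninformative. Then no anchoring policy is optimal.

*Proof.* This is the attention model with $s=(1,1,1,0)$ and $b=2/3$. Accuracy equals $\frac14\mathbb E_0f(x_T)$, where $f(x)=2^{\max_i x_i}$ and $\mathbb E_0$ treats all documents as irrelevant. The function $f$ is ordered (§A.2), so sorting is optimal in the last round by Proposition 3.3(1).

Suppose $n\le3$ documents share the top count $m$, and $n'$ of the three observed documents have count $m-1$. The new maximum is $m+1$ with probability $1-b^n$, is $m-1$ with probability $b^{n+n'}$, and is $m$ otherwise. Hence

$$\mathcal Bf(x)=2^m\big(2-b^n-\tfrac12b^{n+n'}\big).$$

If all four counts equal $m$, then $\mathcal Bf(x)=2^m(2-b^3)$.

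The first round gives counts $(1,1,1,0)$ with positive probability. From there, anchoring observes the three leaders. An alternative observes two leaders and the last document. The possible outcomes, with their probabilities under $\mathbb E_0$, are:

| Choice | Sorted counts | $27\times$ probability | $27\,\mathcal Bf$ |
|---|---|---|---|
| Anchoring | $(0,0,0,0)$ | 8 | 46 |
| | $(2,0,0,0)$ | 12 | 108 |
| | $(2,2,0,0)$ | 6 | 144 |
| | $(2,2,2,0)$ | 1 | 168 |
| Alternative | $(1,1,0,0)$ | 4 | 76 |
| | $(1,0,0,-1)$ | 8 | 64 |
| | $(2,1,1,0)$ | 4 | 128 |
| | $(2,1,0,-1)$ | 8 | 120 |
| | $(2,2,1,\pm1)$ | 3 | 152 |

Anchoring has value $2696/729$, and the alternative has value $2744/729$. ∎

Thus condition (1) cannot simply be dropped, and binary detectors require an error term in general.

**Repeating each query restores exactness here.** Suppose every informative position has rates $(q,1-q)$ for the same $q\in(1/2,1)$, and each arrangement is queried twice. Read two citations as a positive verdict, none as a negative verdict, and one as silence. At these positions $(1-s_j)^2=4q^2(1-q)^2$ and $ab\,s_j^2=q^2(1-q)^2$, so (1) holds. Anchoring is therefore exactly optimal among policies that rearrange every second query.

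## 5 Related Work

**Search with one detector.** Following the leader goes back to Posner and Rumsey (1966) and Zigangirov (1966). Castañón (1995) proved that, under a symmetry condition on the observations, probing either of the two most likely locations is optimal over a fixed horizon. Doerks et al. (2026) prove the Brownian counterpart using an explicit value function. These are the closest results to ours. For the time needed to reach a fixed confidence, following the leader can fail under nonuniform priors (Ernst et al., 2020). Simchi et al. (2026) prove it optimal under the uniform prior and also treat entropy losses. These works have one detector's worth of effort to allocate, whereas we order $N$ unequal detectors.

**Search with several detectors.** Cohen and Zhao (2015) and Tsopelakos and Fellouris (2023) prove asymptotic optimality of rank-based rules that sample several sources at once. Ding and Castañón (2015) obtain exact greedy optimality for an entropy objective when sensors can query arbitrary regions. We know of no earlier exact result for unequal detectors with false positives that each examine one item.

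**Proof techniques.** Passing inequalities through a Bellman operator is standard in queueing control (Koole, 2007). Our cancellation of overtaking paths uses the reflection idea of Karlin and McGregor (1959). Smoothing a value function to compare discrete and continuous control problems follows Krylov (2000). The new step is Proposition 3.3(2), in particular its treatment of ties.

## 6 Conclusion

Sorting by belief solves the full planning problem for attention detectors satisfying (1) and for all Gaussian profiles. For binary citations it is asymptotically optimal, but not always exactly optimal. Our binary bound is not intended as a numerical guarantee at practical context sizes, and we do not know whether it can be made independent of $N$. We also do not treat Top-$k$ recall for $k>1$.

## Impact Statement

This work is theoretical. Its guarantees assume conditionally independent reports, and we have not tested the attention model on a language model.

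## References

- Arimoto, S. (1977). Information measures and capacity of order α for discrete memoryless channels. *Topics in Information Theory*.
- Bass, R. and Pardoux, É. (1987). Uniqueness for diffusions with piecewise constant coefficients. *Probab. Theory Related Fields* 76.
- Byerly, A. and Khashabi, D. (2025). Gold Panning: Strategic context shuffling for needle-in-haystack reasoning. arXiv:2510.09770.
- Castañón, D. (1995). Optimal search strategies in dynamic hypothesis testing. *IEEE Trans. Syst. Man Cybern.* 25.
- Cohen, K. and Zhao, Q. (2015). Active hypothesis testing for anomaly detection. *IEEE Trans. Inf. Theory* 61.
- Ding, H. and Castañón, D. (2015). Optimal solutions for adaptive search problems with entropy objectives. arXiv:1508.04127.
- Doerks, H., Ekström, E. and Tolonen-Weckström, T. (2026). The Brownian scanning problem over a fixed horizon. arXiv:2612.07553.
- Ernst, P., Rogers, L. C. G. and Zhou, Q. (2020). When is it best to follow the leader? *Stochastic Process. Appl.* 130.
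- Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* 9.
- Koole, G. (2007). Monotonicity in Markov reward and decision chains. *Found. Trends Stoch. Syst.* 1.
- Krylov, N. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117.
- Posner, E. and Rumsey, H. (1966). Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Trans. Inf. Theory* 12.
- Simchi, T. Y., Kochman, Y. and Sabag, O. (2026). Yes, follow the leader! On optimal Gaussian scanning. arXiv:2612.45534.
- Tsopelakos, A. and Fellouris, G. (2023). Ordering sampling rules for sequential anomaly identification under sampling constraints. arXiv:2309.14528.
- Zigangirov, K. (1966). On a problem in optimal scanning. *Theory Probab. Appl.* 11.

## A Proofs

**Setup and notation.** Let $\mathbb P_0$ be the law of the history when no document is relevant. Under any policy, the law given $Z=z$ has density $e^{z\cdot(y_t-y_0)}$ with respect to $\mathbb P_0$. For a single-needle prior, the Bayesian law $\mathbb P$ therefore has density

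$$M(y_t)=\sum_ie^{y_{t,i}},$$

and the best final guess has accuracy $\mathbb E_0\max_ie^{y_{T,i}}$.

For attention detectors, put $A_i=Q_i-I$, so that $P_r=\prod_i(I+r_iA_i)$. These operators commute, and each factor is an averaging operator. Since $a\theta+b/\theta=1$, every $Q_i$ fixes the functions $x\mapsto\theta^{z\cdot x}$ for $z\in\{0,1\}^N$. On the lattice we write $M=\sum_i\theta^{x_i}$. For symmetric $f$, we have $Q_if(x)=Q_kf(x)$ when $x_i=x_k$.

### A.1 Proof of Proposition 3.3

**Part 1.** If $r'$ is $r$ with entries $i$ and $k$ exchanged, then

$$P_r-P_{r'}=(r_i-r_k)\prod_{m\ne i,k}(I+r_mA_m)\,(Q_i-Q_k). \tag{2}$$

The product leaves coordinates $i$ and $k$ unchanged. So correcting an inverted pair cannot decrease $P_rf(x)$, and exchanging the rates of tied documents does not change it. Any assignment can be turned into any sorted one by such moves.

**Part 2.** Clearly $\mathcal Bf$ is symmetric. Fix $x$ with $x_i>x_k=\xi$, and put $h=(Q_i-Q_k)f$ and $x^-=x-e_k$.

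Let $k,m_1,\dots,m_{n-1}$ be the documents with count $\xi$. Fix an assignment sorted for $x$, and let $u_1\ge\dots\ge u_n$ be the rates it gives this group. Define $r^p$ by giving $u_p$ to $k$, giving the group's remaining rates to $m_1,\dots,m_{n-1}$ in decreasing order, and leaving all other rates unchanged. Write $P^p=P_{r^p}$.

The assignment $r^1$ is sorted for $x+e_k$, and $r^n$ is sorted for $x^-$. By Part 1,

$$Q_k\mathcal Bf(x)=Q_kP^1f(x)+b\,(P^n-P^1)f(x^-).$$

Also $Q_i\mathcal Bf\ge Q_iP^1f$. Hence

$$(Q_i-Q_k)\mathcal Bf(x)\ \ge\ P^1h(x)-b\,(P^n-P^1)f(x^-). \tag{3}$$

*Ties.* Define

$$R^p=\prod_{m\ne k}(I+r^p_mA_m),\qquad S^p=\prod_{m\ne k,m_p}(I+r^p_mA_m).$$

The assignments $r^p$ and $r^{p+1}$ differ by exchanging the rates of $k$ and $m_p$. By (2),

$$(P^{p+1}-P^p)f(x^-)=(u_p-u_{p+1})\,S^p(Q_{m_p}-Q_k)f(x^-).$$

Every point $z$ reached from $x^-$ under $S^p$ has $z_i\ge x_i-1\ge\xi=z_{m_p}$. Thus $Q_{m_p}f(z)\le Q_if(z)$, and the last display is at most $(u_p-u_{p+1})S^ph(x^-)$.

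Since $R^p=S^p(I+u_{p+1}A_{m_p})$ and $R^{p+1}=S^p(I+u_pA_{m_p})$, we have

$$(u_p-u_{p+1})S^p=u_pR^p-u_{p+1}R^{p+1}.$$

Summing over $p=1,\dots,n-1$ gives

$$(P^n-P^1)f(x^-)\le u_1R^1h(x^-)-u_nR^nh(x^-)\le u_1R^1h(x^-). \tag{4}$$

The last step holds because $z_i>z_k$ at every point reached from $x^-$ under $R^n$. The case $n=1$ is included, as an empty sum.

Now expand $P^1=R^1(I+u_1A_k)$ in (3). The term in which $k$ moves down is $bu_1R^1h(x^-)$, which cancels the bound from (4). We are left with

$$(Q_i-Q_k)\mathcal Bf(x)\ \ge\ (1-u_1)R^1h(x)+a\,u_1R^1h(x+e_k). \tag{5}$$

*Overtaking.* Condition on the moves of all documents other than $i$ and $k$, and view $h$ as a function of $(z_i,z_k)$. It is antisymmetric, and it is nonnegative when $z_i\ge z_k$.

In (5) we have $z_i\ge\xi$ and $z_k\in\{\xi,\xi+1\}$. So a negative term can occur only if $x_i=\xi+1$, and only at $(\xi,\xi+1)$. Put $v=r^1_i$. That point has weight $ab\,vu_1$, while its mirror image $(\xi+1,\xi)$ has weight $(1-v)(1-u_1)$. The rates $v$ and $u_1$ belong to distinct positions, so

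$$(1-v)(1-u_1)\ge(1-s_1)(1-s_2)\ge ab\,s_1s_2\ge ab\,vu_1.$$

The two terms therefore have a nonnegative sum, and the right side of (5) is nonnegative. ∎

### A.2 Proof of Theorem 3.1

By dynamic programming, the largest value of $\mathbb E_0f(x_T)$ from $x_0$ is $\mathcal B^Tf(x_0)$. If $f$ is ordered, Proposition 3.3 and induction show that every policy that sorts by $x_t$ attains this value.

**(a)** Let $\nu$ be the prior and put $F_i(x)=\sum_z\nu(z)z_i\theta^{z\cdot x}$. The best final guess has accuracy $\mathbb E_0f(x_T)$, where $f=\max_iF_i$. By exchangeability, $f$ is symmetric and $F_i-F_k$ is a nonnegative multiple of $\theta^{x_i}-\theta^{x_k}$. So any leader attains the maximum.

Suppose $x_i>x_k$, and let $m$ be a leader at $x$. Then $m$ is still a leader at $x\pm e_k$. Therefore

$$Q_kf(x)=Q_kF_m(x)=F_m(x)=Q_iF_m(x)\le Q_if(x),$$

and $f$ is ordered.

**(b)** If $p_i\propto\theta^{n_i}$ with $n\in\mathbb Z^N$, start at $x_0=n$ and use $f=\max_i\theta^{x_i}$, which is ordered by the proof of (a).

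In general, write $p_i=\theta^{v_i}$ and put $\kappa=\int_0^1\theta^{-u}du$. Introduce an auxiliary variable $U\in[0,1)$ with

$$\Pr(\text{needle}=i,\ U\in du)=\kappa^{-1}\theta^{\lfloor v_i+u\rfloor-u}\,du.$$

Integrating over $u$ gives $p_i$, because the fractional part of $v_i+u$ is uniformly distributed. Given $U=u$, the prior is proportional to $\theta^{\lfloor v_i+u\rfloor}$.

For integer counts $x$, the quantity $\lfloor v_i+u\rfloor+x_i$ is a nondecreasing function of $v_i+x_i$. So an anchoring policy for $p$, including its final guess, is anchoring for every conditional prior. It is optimal given each $u$, and hence optimal on average.

**(c)** Let $f=(\sum_i\theta^{\alpha x_i})^{1/\alpha}$, so that $\mathbb E\|\pi\|_\alpha=\mathbb E_0f(x_T)/N$. With $u_i=\theta^{\alpha x_i}/f^\alpha$, we have $Q_if=f\,\psi(u_i)$, where

$$\psi(u)=\big(a^\alpha(1-u)+b^\alpha u\big)^{1/\alpha}+\big(b^\alpha(1-u)+a^\alpha u\big)^{1/\alpha}.$$

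This function is symmetric about $1/2$. It is concave for $\alpha>1$ and convex for $\alpha<1$. If $x_i>x_k$, then $u_k<u_i\le1-u_k$. Hence $f$ is ordered for $\alpha>1$, and $-f$ is ordered for $\alpha<1$. In both cases anchoring minimizes $H_\alpha$.

For $\alpha=1$, take $f=-M\cdot H(\pi)$, where $H$ is Shannon entropy and $\pi_i=\theta^{x_i}/M$. Then $A_if/M$ is the mutual information between the needle and one verdict on $i$. In terms of the binary entropy $h_2$,

$$A_if=M\big[h_2(a+(b-a)\pi_i)-h_2(a)\big].$$

The bracket is concave in $\pi_i$ and symmetric about $1/2$, so the same argument applies.

**(d)** The likelihood ratio for the presence of a needle is $M/N$. By the Neyman–Pearson lemma, the best power at level $\beta$ under a given policy is

$$\inf_{c\ge0}\big\{c\beta+\mathbb E_0(M/N-c)^+\big\}.$$

Let $\Lambda$ equal $\theta$ with probability $a$ and $1/\theta$ otherwise. The function $\lambda\mapsto\mathbb E(M/N-c+\lambda(\Lambda-1))^+$ is convex and, by Jensen's inequality, minimal at $0$. It is therefore nondecreasing for $\lambda\ge0$. Taking $\lambda=\theta^{x_i}/N$ shows that $(M/N-c)^+$ is ordered for every $c$.

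**(e)** Put $\phi_t=w_t\max_i\theta^{x_i}$. The value functions satisfy $U_T=\phi_T$ and $U_t=\max(\phi_t,\mathcal BU_{t+1})$. This recursion makes sense for real $x$. By induction, $U_t$ and $\mathcal BU_t$ are symmetric, convex, nondecreasing and homogeneous of degree one as functions of $L=(\theta^{x_i})_i$.

By Proposition 3.3, it suffices to show that $U=\max(\phi,g)$ is ordered when $\phi=\phi_t$ and $g=\mathcal BU_{t+1}$ are ordered. Let $x_i>x_k$. If the same function attains the maximum at both $x\pm e_k$, its own ordering gives $Q_kU(x)\le Q_iU(x)$.

Otherwise, since $\phi(x\pm e_k)=\phi(x)$ and $g$ is nondecreasing,

$$Q_kU(x)=a\,g(x+e_k)+b\,\phi(x).$$

There are two cases.

- *Some document other than $i$ is a leader.* Then $\phi(x-e_i)=\phi(x)$. The pair $(\theta L_i,L_k)$ weakly majorizes $(L_i,\theta L_k)$. Symmetry, convexity and monotonicity therefore give $g(x+e_i)\ge g(x+e_k)$.
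- *Document $i$ is the only leader.* Then $a\,\phi(x+e_i)=b\,\phi(x)$. Homogeneity and monotonicity give $b\,g(x-e_i)=a\,g(x-e_i+\mathbf 1)\ge a\,g(x+e_k)$.

In either case, $Q_iU(x)\ge Q_kU(x)$. ∎

### A.3 A Smooth Approximate Value Function

From now on, $C$ and all implied constants depend only on $N$. We may assume $\mu_1>0$. Let $r$ range over permutations of $\mu/\mu_1$, and put

$$\mathcal L_r=\sum_ir_i(\partial_i^2-\partial_i).$$

For $\rho\in(0,1)$, let $\Gamma(y)$ be the set of $i$ such that $|y_i-y_k|\le2\rho$ for some $k\ne i$.

**Lemma A.1.** There is a smooth function $\Phi$ on $[0,\infty)\times\mathbb R^N$ such that:

1. $|\Phi(0,y)-\max_ie^{y_i}|\le C\sqrt\rho\,M(y)$;
2. all derivatives of $\Phi$ of order at most three are bounded in absolute value by $C\rho^{-3}M(y)$;
3. $(\partial_\tau-\mathcal L_r)\Phi\ge0$ for every $r$;
4. if $r$ is sorted for $y$, then $(\partial_\tau-\mathcal L_r)\Phi(\tau,y)\le C\rho^{-1/2}M(y)\sum_{i\in\Gamma(y)}r_i$.

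*Proof.* Put $\alpha=\rho^{-1/2}$. Take attention detectors with $\theta=e^\varepsilon$ and $s_j=\mu_j/(2\mu_1)$, which satisfy (1). Define

$$V_0=\Big(\sum_i\theta^{\alpha x_i}\Big)^{1/\alpha},\qquad V_n=\mathcal B^nV_0.$$

Each $V_n$ is ordered, by §A.2(c) and Proposition 3.3. It satisfies $0\le V_n\le M$. It is also convex in $(\theta^{x_i})_i$, so $A_iV_n\ge0$.

We have

$$a\theta^\alpha+b\theta^{-\alpha}=\frac{\cosh((\alpha-\frac12)\varepsilon)}{\cosh(\varepsilon/2)}\le e^{\alpha^2\varepsilon^2/2}.$$

Jensen's inequality then gives $V_1\le(1+\alpha\varepsilon^2)V_0$ for small $\varepsilon$. Since $\mathcal B$ is monotone and positively homogeneous, $V_{n+1}\le(1+\alpha\varepsilon^2)V_n$ for all $n$. Assigning $i$ to the best position gives $V_{n+1}\ge V_n+\frac12A_iV_n$. Together,

$$0\le\tfrac12A_iV_n\le V_{n+1}-V_n\le\alpha\varepsilon^2M. \tag{6}$$

Put $\delta=\varepsilon^2/4$. Fix a smooth probability density $K$ with compact support in $(0,1)\times(-1,1)^N$, and define

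$$\Phi^\varepsilon(\tau,y)=\int V_{\lfloor(\tau+\rho t)/\delta\rfloor}\big(\lfloor(y+\rho z)/\varepsilon\rfloor\big)\,K(t,z)\,dt\,dz.$$

Differentiating the kernel bounds the derivatives of order $m$ by $C_m\rho^{-m}M(y)$, uniformly in $\varepsilon$. As $\varepsilon\to0$, a subsequence therefore converges locally uniformly, with all derivatives, to a function $\Phi$ satisfying property 2.

For $n\delta\le\rho$, (6) gives $0\le V_n-V_0\le4\alpha\rho M$. Moreover, $V_0$ is within a factor $N^{1/\alpha}$ of $\max_i\theta^{x_i}$, and the spatial shift changes this maximum by a factor of at most $e^{\rho+\varepsilon}$. Property 1 follows.

Let the lattice operators act on functions of $y$ with step $\varepsilon$. Since $b-a=\tanh(\varepsilon/2)$, Taylor's theorem gives, along the subsequence,

$$\frac{\Phi^\varepsilon(\tau+\delta,y)-P_{r/2}\Phi^\varepsilon(\tau,y)}{\delta}\longrightarrow(\partial_\tau-\mathcal L_r)\Phi(\tau,y).$$

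The numerator is an average of terms $V_{n+1}(x)-P_{r/2}V_n(x)$ with $x=\lfloor(y+\rho z)/\varepsilon\rfloor$. These terms are nonnegative, which proves property 3.

Finally, let $r$ be sorted for $y$, and choose $r'$ sorted for $y+\rho z$, hence also for $x$. Documents outside $\Gamma=\Gamma(y)$ have the same rank in $y$ and in $y+\rho z$. So $r'=r$ outside $\Gamma$, and the two vectors have the same sum over $\Gamma$.

Put $P^\circ=\prod_{i\notin\Gamma}(I+\frac12r_iA_i)$. Then $P_{r/2}V_n\ge P^\circ V_n$. Adding the factors indexed by $\Gamma$ one at a time, and using (6) and $Q_iM=M$, gives

$$V_{n+1}(x)=P_{r'/2}V_n(x)\le P^\circ V_n(x)+\alpha\varepsilon^2M\sum_{i\in\Gamma}r_i.$$

Subtracting, averaging and dividing by $\delta$ proves property 4. ∎

### A.4 Proof of Theorem 3.4

Rescale time so that $\mu_1=1$, and call the horizon $\Theta$. Under $\mathbb P_0$, the scores have generator $\mathcal L_{r(t)}$. Apply Itô's formula to $\Phi(\Theta-t,y_t)$. The stochastic integrals are martingales, by property 2 and the bounded second moments of $M(y_t)$ on $[0,\Theta]$.

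Property 3 extends to convex combinations of permutations, and $\mathbb E_0M(y_t)=1$. Hence every policy has

$$\text{accuracy}\le\Phi(\Theta,y_0)+C\sqrt\rho. \tag{7}$$

For an anchoring policy, property 4 and the change of measure give

$$\text{accuracy}\ge\Phi(\Theta,y_0)-C\sqrt\rho-C\rho^{-1/2}\,\mathbb E\int_0^\Theta\sum_{i\in\Gamma(y_t)}r_i\,dt. \tag{8}$$

To bound the integral, choose a convex $C^2$ function $\chi$ with $\chi''=1$ on $[-4\rho,4\rho]$ and $|\chi'|\le5\rho$. Fix $i\ne k$, condition on the needle, and put $D_t=y_{t,i}-y_{t,k}$. This process has drift at most $2$ in absolute value, and quadratic variation rate $2(r_i+r_k)\le4$. Itô's formula gives

$$\mathbb E\int_0^\Theta r_i\mathbf 1\{|D_t|\le2\rho\}\,dt\le5\rho\,\mathbb E|D_\Theta-D_0|+10\rho\Theta\le C\rho(1+\Theta). \tag{9}$$

Summing over pairs and comparing (7) with (8), we find that anchoring loses at most $C\sqrt\rho(1+\Theta)$ against any policy. Letting $\rho\to0$ proves the theorem. ∎

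### A.5 Proof of Theorem 3.5

By enlarging $C_N$, we may assume that $\eta$ is small. Let $\ell$ be the log-likelihood ratio of a report from position $j$. Expanding $\mathbb E_0e^\ell=1$ and $\mu_j=\mathbb E_0[\ell e^\ell]$ gives

$$\mathbb E_0\ell=-\mu_j(1+O(\eta)),\qquad \mathbb E_0\ell^2=2\mu_j(1+O(\eta)),\qquad \mathbb E_0|\ell|^3=O(\eta\mu_j).$$

In particular, $\mu_j=O(\eta^2)$. For a relevant document, the mean is $\mu_j$ and the same second-moment estimate holds. Put $\Theta=T\mu_1$. We prove one bound for short horizons and another for long ones.

**Short horizons.** Take $\rho=\eta^{2/7}\ge\eta$ and $\tau_t=\Theta-t\mu_1$. Conditional on the history and the chosen assignment, Taylor's theorem and independence of the reports give

$$\mathbb E_0\Phi(\tau_{t+1},y_{t+1})-\Phi(\tau_t,y_t)=-\mu_1(\partial_\tau-\mathcal L_r)\Phi(\tau_t,y_t)+O\big(\eta\mu_1\rho^{-3}M(y_t)\big).$$

Summing over $t$ yields (7) and (8), with $\mu_1\sum_t$ in place of the integral and an additional error of $O(\eta\rho^{-3}\Theta)$.

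For the analogue of (9), condition on the needle and let $\Delta=D_{t+1}-D_t$. We have $|\Delta|\le2\rho$. Its conditional mean is $O(\mu_1)$, and its conditional second moment lies between $\mu_1r_i$ and $C\mu_1$. Also,

$$\chi(D_t+\Delta)-\chi(D_t)\ge\chi'(D_t)\Delta+\tfrac12\Delta^2\,\mathbf 1\{|D_t|\le2\rho\}.$$

Taking expectations and summing gives

$$\mu_1\sum_{t<T}\mathbb E\big[r_i\mathbf 1\{|D_t|\le2\rho\}\big]\le C\rho(1+\Theta).$$

The loss of anchoring is therefore at most

$$C(1+\Theta)\big(\sqrt\rho+\eta\rho^{-3}\big)\le C(1+\Theta)\eta^{1/7}. \tag{10}$$

**Long horizons.** Put $Y_t=\sum_{i<k}e^{(y_{t,i}+y_{t,k})/2}$, so that $Y_0\le N$. The error probability of anchoring is

$$\mathbb E_0\big[M(y_T)-\max_ie^{y_{T,i}}\big]\le\mathbb E_0Y_T.$$

Every position has $\mathbb E_0e^{\ell/2}\le1$. By the moment estimates, a position of drift $\mu_1$ has $\mathbb E_0e^{\ell/2}\le1-\mu_1/5$. Anchoring gives such a position to a leader, and that leader appears in a largest term of $Y_t$. Hence

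$$\mathbb E_0Y_{t+1}\le\Big(1-\frac{\mu_1}{5N^2}\Big)\mathbb E_0Y_t,$$

and the error probability is at most $Ne^{-\Theta/(5N^2)}$.

If $\Theta\ge5N^2\log(1/\eta)$, this is at most $N\eta$. Otherwise, (10) is at most $C\eta^{1/7}\log(1/\eta)$. Both bounds are at most $C_N\eta^{1/8}$. ∎
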